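# Pure Exploration with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel bandit algorithms find a good arm with a number of samples governed by an effective dimension $d$, provided that they are told the kernel. We determine the sample complexity when the learner knows only that the kernel is stationary. Let the arms form a compact abelian group with $K\le\infty$ elements, such as a hypercube or a torus of any dimension. For $K\ge d^6$, the minimax cost of finding an $\varepsilon$-optimal arm is
$$\widetilde\Theta\big(d^2\min\{d,\log K\}/\varepsilon^2\big).$$
This is one factor of $d$ above the known-kernel bound. In particular, $\widetilde O(d^3/\varepsilon^2)$ samples always suffice, whatever the ambient dimension, the number of arms or the smoothness of the reward. The lower bound holds on every such group and against all adaptive algorithms. We also prove a bound of $\widetilde O(d^4/\varepsilon^2)$ on all compact groups. On Euclidean grids of fixed dimension, we show that the rate is $d^2/\varepsilon^2$ up to polylogarithmic factors.

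## 1 Introduction

In pure exploration, a learner samples noisy rewards in order to name a nearly optimal arm. With $K$ unrelated arms this costs about $K/\varepsilon^2$ samples [8]. Zhu et al. [24] replace $K$ by an effective dimension. They embed the arms using the leading eigenfunctions of a kernel and treat the discarded tail as misspecification.

Their method needs the embedding as input. Their neural algorithm is meant to learn the embedding instead, but its guarantee is still stated for one fixed kernel, the neural tangent kernel. This leaves a basic question: *is a small effective dimension still useful when the learner does not know which embedding attains it, and at what price?*

Some restriction is needed, because every reward $h$ belongs to the RKHS of the rank-one kernel $h(x)h(y)$. We assume only stationarity. The kernel may therefore hide unknown relevant variables, additive structure, length scales or spectral mixtures. On a torus there are infinitely many mutually orthogonal stationary embeddings of each even dimension, so no bounded number of samples can identify the right one. We show that a good arm can nevertheless be found, and we determine the cost.

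### 1.1 Contribution and Outline

- In Section 3, we give an algorithm that competes with every stationary kernel at once. It uses $\widetilde O(d^2\min\{d,\log K\}/\varepsilon^2)$ samples on abelian groups and $\widetilde O(d^4/\varepsilon^2)$ on all compact groups. Here $d$ is the effective dimension of the best kernel for the actual reward.
- In Section 4, we prove a matching lower bound on every compact abelian group with $K\ge d^6$. On the hypercube it is tight up to an absolute constant. For infinitely many arms and eigenvalue decay $j^{-\beta}$, the optimal rate is $\varepsilon^{-2-6/(\beta-1)}$, while a known kernel allows $\varepsilon^{-2-4/(\beta-1)}$.
- In Section 5, we treat Euclidean grids, which have a boundary. The quadratic dependence on $d$ is again optimal in fixed dimension. In high dimension, the boundary makes an unknown kernel exponentially expensive.

Section 6 lists open problems. All proofs are in the appendices.

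### 1.2 Related Work

For a known kernel, pure exploration is analyzed in [24, 4]. Recent work gives lower bounds for general kernels [16], sharper guarantees under misspecification [18], and minimax bounds for known linear features [17]. Work on unknown kernels in bandits typically adapts to the hyperparameters of a given family [2, 15] or selects from a finite list [13]. Random embeddings [23] handle an unknown low-dimensional subspace.

For $L_2$ regression on an interval, Avron et al. [1] construct one sampling distribution that suits all stationary kernels. Meyer and Musco [19] show that choosing among $Q$ kernels then costs a factor logarithmic in $Q$. Their bound for spectral mixtures depends on the frequency range.

Rewards with few Fourier coefficients are optimized in [12], and they form a special case of sparse linear bandits [11]. The closest work is by van Doornmalen et al. [6], who give tight bounds for uniform recovery of sparse polynomials on the hypercube from adaptive noisy queries. Recovery must pay for the ambient dimension even for a single parity, and recovery lower bounds do not imply that optimization is hard. A quadratic dependence on sparsity is familiar from the estimation of linear functionals with passive data [3].

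The upper bound $O(d^2\log K/\varepsilon^2)$ on finite abelian groups follows from standard thresholding, and we do not claim it as new. To our knowledge, the bound independent of $K$ and the matching lower bound are new.

We use several known ideas. Random subproducts go back to Erdős and Rényi [7], and random hashing gives dimension-free testers for Fourier sparsity [9]. Our trace–rank step is a form of Vybíral's inequality [22, Theorem 7]. Our hard instance resembles parity learning under communication constraints [21]. There the examples are observed separately, whereas here only their noisy sum is observed.

## 2 Problem setting

Until Section 5, the arm set is a compact metrizable group $G$ with $K=|G|\in\{2,3,\dots,\infty\}$. The learner can draw uniform (Haar) elements, multiply them and invert them. Pulling $x$ returns $h(x)+\xi$, where $\xi$ is $1$-sub-Gaussian given $x$ and the past. An algorithm is $(\varepsilon,\delta)$-PAC if its output satisfies $h(\widehat x)\ge\max h-\varepsilon$ with probability at least $1-\delta$. Throughout, $\varepsilon,\delta\in(0,1)$.

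A continuous real positive semidefinite kernel $\mathcal K$ is *stationary* if $\mathcal K(zx,zy)=\mathcal K(x,y)$ for all $x,y,z$. It is *admissible* for $h$ if, in addition, $\mathcal K(x,x)\le1$ and $\|h\|_{\mathcal H}\le1$ in its RKHS $\mathcal H$. We assume that an admissible kernel exists, which implies $|h|\le1$. The learner is not given one.

**Definition 1.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathcal K$ under the uniform measure. Set
$$d_{\mathcal K}(\varepsilon)=\min\Big\{d\ge1:\sum_{j>d}\mu_j\le\varepsilon^2\Big\},\qquad d_{\rm eff}(\varepsilon)=\min_{\mathcal K\text{ admissible for }h}d_{\mathcal K}(\varepsilon).$$

Unlike the definition in [24], this one does not multiply the truncation error by $\sqrt d$.

**Notations.** Integrals over $G$ use the uniform probability measure, and $\|f\|_\nu$ is the $L_2(\nu)$ norm. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log(2d/(\varepsilon\delta))$. It never hides a dependence on $K$ or $G$.

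## 3 Bandit pure exploration with an unknown embedding

Truncating an admissible kernel gives a low-dimensional embedding. Stationarity forces the group to act linearly on it.

**Lemma 1.** Let $d\ge d_{\rm eff}(\eta)$. There are a continuous unitary representation $\rho$ of $G$ on $\mathbb C^{2d}$ and vectors $u,v$ of norm at most one such that $p(x)=u^*\rho(x)v$ is real and
$$\|h-p\|_\infty\le\sqrt2\,\eta,\qquad \int(h-p)^2\le\eta^2/d .$$
If $G$ is abelian, the matrices $\rho(x)$ can be taken diagonal.

We cannot learn $\rho$ on all of $G$. We therefore draw a few random elements $g_1,\dots,g_J$ and pull only arms built from their products. On these arms, $p$ is described by two vectors and $J$ matrices, however large $G$ is.

### 3.1 Algorithm and analysis

Let $F_J$ be the free group on letters $s_1,\dots,s_J$. For $w\in F_J$, write $w(g_1,\dots,g_J)$ for the result of substituting $g_l$ for $s_l$. We use three objects.

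- The *candidates* are the $2^J$ words $\mathcal C=\{s_1^{z_1}\cdots s_J^{z_J}:z\in\{0,1\}^J\}$.
- The *design* $\nu$ is the law of a product of $2t$ independent steps. A step is the identity with probability $1/2$, and otherwise is uniform on $\{s_1^{\pm1},\dots,s_J^{\pm1}\}$.
- The *model class* $\mathcal F$ consists of the functions $w\mapsto u^*w(U_1,\dots,U_J)v$. The vectors $u,v$ range over a maximal $\zeta$-separated subset of the unit ball of $\mathbb C^{2d}$. Each $U_l$ ranges over a maximal $\zeta$-separated set of unitary matrices, in operator norm. If $G$ is abelian, only diagonal unitary matrices are used.

The next lemma takes the place of optimal experimental design. It shows that the single design $\nu$ serves every representation.

**Lemma 2.** Let $\pi$ be a unitary representation of $F_J$ on $\mathbb C^k$, and let $f(w)=u^*\pi(w)v$. For every $\sigma\in\mathcal C$,
$$|f(\sigma)|^2\le k\Big(\|f\|_\nu^2+\frac{J\|u\|^2\|v\|^2}{\sqrt t}\Big).$$

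> **Algorithm 1: Exploration on Random Words**
>
> **Input:** group $G$, dimension bound $d$, accuracy $\varepsilon$, confidence $\delta$.
>
> 1. Set $\eta=\varepsilon/50$, $J=\lceil\log_2(8\min\{K,(5/\eta)^{4d}\})\rceil$, $t=\lceil(4Jd/\eta^2)^2\rceil$ and $\zeta=\eta/((2t+2)\sqrt d)$.
> 2. Set $n=\lceil32d\eta^{-2}\log(16|\mathcal F|)\rceil$ and $R=\lceil\log_2(2/\delta)\rceil$.
> 3. For $r=1,\dots,R$:
>    - Draw independent uniform $g_0,\dots,g_J\in G$, and put $\phi(w)=g_0\,w(g_1,\dots,g_J)$.
>    - Draw independent $w_1,\dots,w_n\sim\nu$. Pull $\phi(w_i)$ and observe $y_i$.
>    - Choose $\widehat f\in\arg\min_{f\in\mathcal F}\sum_i|y_i-f(w_i)|^2$.
>    - Set $\widehat x_r=\phi(\widehat\sigma)$, where $\widehat\sigma$ maximizes $\operatorname{Re}\widehat f$ over $\mathcal C$.
> 4. Pull each $\widehat x_r$ another $\lceil2\eta^{-2}\log(4R/\delta)\rceil$ times.
>
> **Output:** the arm with the largest empirical mean in line 4.

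**Theorem 1.** If $d\ge d_{\rm eff}(\varepsilon/50)$, Algorithm 1 is $(\varepsilon,\delta)$-PAC. Its sample complexity is
$$\widetilde O\Big(\frac{d^2\min\{d,\log K\}}{\varepsilon^2}\Big)\ \text{ if $G$ is abelian},\qquad \widetilde O\Big(\frac{d^3\min\{d,\log K\}}{\varepsilon^2}\Big)\ \text{ in general}.$$

A bound on the dimension is needed only to decide when to stop. Without it, we obtain an unverifiable guarantee in the sense of [14].

**Corollary 1.** There is an algorithm with inputs $G,\varepsilon,\delta$ such that, with probability at least $1-\delta$, all its recommendations after $N$ samples are $\varepsilon$-optimal. Here $N$ obeys the bound of Theorem 1 with $d=d_{\rm eff}(\varepsilon/100)$.

**Remark 1.** Theorem 1 also covers any arm set on which a compact group acts continuously and transitively, with a kernel invariant under that action. Lift $h$ and $\mathcal K$ to the group; the nonzero eigenvalues do not change.

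**Remark 2.** These results concern samples. Algorithm 1 searches $\mathcal F$ exhaustively and does not run in polynomial time. Even for a known reward, the maximization step includes Max-Cut as a special case.

### 3.2 Application to networks with unknown features

On the torus $\mathbb T^D$, consider $h(x)=\sum_{i=1}^m a_i\psi_i(\langle w_i,x\rangle)$ with $\sum_i|a_i|\le1$. The weights $w_i\in\mathbb Z^D\setminus\{0\}$ are unknown and unbounded. The activations $\psi_i$ are unknown elements of the unit RKHS ball of a stationary kernel $k$ on the circle, with $k(s,s)\le1$.

The kernel $\sum_i|a_i|\,k(\langle w_i,x\rangle,\langle w_i,y\rangle)$ is admissible for $h$. Truncating each summand gives $d_{\rm eff}(\eta)\le m\,d_k(\eta)$. Hence $\widetilde O(m^3d_k(\varepsilon/50)^3/\varepsilon^2)$ samples suffice, independently of $D$ and of the weights.

## 4 The price of an unknown RKHS

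We first record two elementary benchmarks, both for $\delta=1/4$.

**Proposition 1.**

1. A learner given an admissible kernel with $d_{\mathcal K}(\varepsilon/50)\le d$ needs only $O(d\min\{d,\log K\}/\varepsilon^2)$ samples.
2. A learner given only $d\ge d_{\rm eff}(\varepsilon/50)$ needs only $O(d^2\log K/\varepsilon^2)$ samples on a finite abelian group. On $\mathbb Z_2^D$ it needs only $O(d^2\min\{d,D\}/\varepsilon^2)$.

Our main lower bound shows that the extra factor of $d$ cannot be removed.

**Theorem 2.** Let $d\ge C$ and $\varepsilon\le1/10$. Let $G$ be any compact abelian group with $K\ge d^6$, and let the noise be standard Gaussian. Consider the rewards that have an admissible kernel of rank at most $d$ with all eigenvalues at most $300\varepsilon^2/d$. Every algorithm that is $(\varepsilon,1/4)$-PAC on this class uses, in expectation, at least
$$c\,\frac{d^2\min\{d,\log K\}}{\varepsilon^2}$$
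samples on some reward in the class.

The hard reward is a sum of about $d/2$ weak waves with random frequencies. Their phases tend to agree at one hidden arm. The proof removes this agreement one wave at a time. The difficulty is that the other waves could steer an adaptive learner toward the hidden arm. We control this with a weighted fourth-moment potential whose weights depend only on the arms pulled.

**Remark 3.** Theorems 1 and 2 match up to logarithms of $d/\varepsilon$. On $\mathbb Z_2^D$ with $D\ge6\log_2d$, Proposition 1 gives the exact order $\Theta(d^2\min\{d,D\}/\varepsilon^2)$. For $D\ge d$, the known-kernel cost is $\Theta(d^2/\varepsilon^2)$, by the classical lower bound for linear rewards on the cube [20]. The price of the unknown kernel is then exactly of order $d$. Some polynomial lower bound on $K$ is necessary in Theorem 2, since $O(K/\varepsilon^2)$ samples always suffice [8].

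We now specialize to the two decay regimes of [24].

**Corollary 2.** Let $G$ be an infinite compact abelian group. Fix $C_k>0$, $\beta$ and $\delta=1/4$, and let $\varepsilon\to0$.

1. Over all unknown admissible kernels with $\mu_j\le C_kj^{-\beta}$, where $\beta>1$, the minimax sample complexity is $\widetilde\Theta(\varepsilon^{-2-6/(\beta-1)})$. With a known kernel it is $O(\varepsilon^{-2-4/(\beta-1)})$.
2. Over all unknown admissible kernels with $\mu_j\le C_ke^{-\beta j}$, where $\beta>0$, it is $\widetilde\Theta(\varepsilon^{-2})$.

**Remark 4.** We use Proposition 1 as the known-kernel baseline, and not the exponent $2/(2\beta-3)$ in [24, Theorem 2]. The proof there omits a square root when bounding $(\sum_{j>d}\mu_j)^{1/2}$. Restoring it gives the exponent $2/(\beta-2)$, for $\beta>2$.

## 5 Pure exploration on Euclidean grids

Now let the arms be $\mathcal X=\{1,\dots,L\}^D$ with $L\ge2$. Let $\mathcal K$ be an unknown stationary kernel on $\mathbb R^D$, with $\mathcal K(x,x)\le1$ and $\|h\|_{\mathcal H}\le1$. No periodicity is assumed.

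Define $\bar d_{\mathcal K}(\eta)$ as the least $d\ge1$ such that some subspace of $\mathcal H$ of dimension at most $d$ is within distance $\eta$ of $\mathcal K(\cdot,x)$ for every arm $x$. If the eigenfunctions are bounded by $C_\phi$, as in [24], any $d$ with $C_\phi^2\sum_{j>d}\mu_j\le\eta^2$ qualifies.

**Theorem 3.** Let $A=(4\log(eL))^D$ and $\eta=c\varepsilon/\sqrt A$. Given only $d\ge\bar d_{\mathcal K}(\eta)$, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity
$$O\Big(\frac{Ad}{\varepsilon^2}\Big(dD\log\frac{dDL}{\eta}+\log\frac1\delta\Big)\Big).$$
Conversely, if $d\ge C$, $\varepsilon\le1/10$ and $L^D\ge d^6$, then $\Omega(d^2\min\{d,D\log L\}/\varepsilon^2)$ samples are necessary for $\delta=1/4$.

For fixed $D$, the two bounds agree up to powers of $\log(dL/\varepsilon)$. An exponential dependence on $D$ cannot be avoided.

**Proposition 2.** For $D\ge C$, any $(1/2,1/4)$-PAC algorithm for stationary kernels on $\mathbb R^D$ of rank at most $2D+1$ needs $\Omega(e^{D/8})$ samples on $\mathcal X$.

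The dimension-free bound of Theorem 1 therefore relies on translations mapping the arm set to itself.

## 6 Conclusion

On a compact abelian group, a small effective dimension makes pure exploration sample-efficient even when the embedding cannot be identified. The optimal cost is one factor of $d$ above the known-kernel bound.

Three questions remain open. We do not know whether $d^4$ can be lowered to $d^3$ on all compact groups. We have not determined the optimal dependence on $\delta$. Finally, it would be useful to attain Theorem 1 in polynomial time, given an oracle that maximizes an explicit model.

## A Supporting materials

We use the inequality $|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_F$ and the following two lemmas. The first is standard.

**Lemma 3.** Let $w_1,\dots,w_n$ be independent draws from $\nu$, and let $y_i=g(w_i)+\xi_i$ with $g$ real and $\xi_i$ conditionally $1$-sub-Gaussian. Let $\mathcal F$ be a finite class of complex functions. Suppose $g$ and all $f\in\mathcal F$ are bounded in modulus by $B\ge1$. With probability at least $1-\delta$, the least squares fit satisfies
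$$\|\widehat f-g\|_\nu^2\le4\min_{f\in\mathcal F}\|f-g\|_\nu^2+\frac{32B^2\log(2|\mathcal F|/\delta)}n .$$

*Proof.* The excess loss on one sample is $Z_f=Q-2\xi\operatorname{Re}(f-g)$, where $Q=|f-g|^2\le4B^2$. Put $\lambda=1/(8B^2)$, so that $\lambda Q\le1/2$. Averaging over the noise gives
$$\mathbb E[e^{-\lambda Z_f}\mid w]\le e^{-3\lambda Q/4}\le1-\lambda Q/2,\qquad \mathbb E[e^{\lambda Z_f}\mid w]\le e^{5\lambda Q/4}\le1+2\lambda Q.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies
$$\tfrac n2\|f-g\|_\nu^2-\lambda^{-1}\log\tfrac{2|\mathcal F|}\delta\le\sum_iZ_{f,i}\le2n\|f-g\|_\nu^2+\lambda^{-1}\log\tfrac{2|\mathcal F|}\delta .$$
Since $\widehat f$ minimizes the middle term, the claim follows. ∎

**Lemma 4** ([10, Theorem 1.1]). Let $X$ be a real matrix and let $k\le r$ be positive integers. There is a set of at most $r$ columns such that the orthogonal projection $P$ onto their span satisfies
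$$\|X-PX\|_F^2\le\frac{r+1}{r+1-k}\min_{\operatorname{rank}Y\le k}\|X-Y\|_F^2.$$

## B Omitted proofs for Section 3

### B.1 Proof of Lemma 1

Choose an admissible kernel with $\sum_{j>d}\mu_j\le\eta^2$, and let $\varphi_j$ be its orthonormal eigenfunctions. By Mercer's theorem, $h=\sum_j\theta_j\varphi_j$ with $\sum_j\theta_j^2/\mu_j\le1$.

Let $I=\{j:\mu_j>\eta^2/d\}$. Fewer than $d$ indices beyond $d$ lie in $I$, so $|I|\le2d$. Also,
$$\sum_{j\notin I}\mu_j\le d\cdot\eta^2/d+\eta^2=2\eta^2.$$
Put $E=\operatorname{span}\{\varphi_j:j\in I\}$, $p=\sum_{j\in I}\theta_j\varphi_j$ and $\mathcal K_E(x,y)=\sum_{j\in I}\mu_j\varphi_j(x)\varphi_j(y)$. Then $\int(h-p)^2=\sum_{j\notin I}\theta_j^2\le\eta^2/d$.

The translations $\rho(x)f=f(x^{-1}\cdot)$ commute with the kernel operator, so they preserve each eigenspace. Hence $\mathcal K_E$ is stationary. The diagonal of $\mathcal K-\mathcal K_E$ is therefore constant, and it equals $\sum_{j\notin I}\mu_j$. Cauchy–Schwarz gives $|h-p|\le\sqrt2\,\eta$.

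On $E$, the translations preserve the $\mathcal H$ inner product. Writing $e$ for the identity of $G$, we have
$$p(x)=\langle p,\mathcal K_E(\cdot,x)\rangle_{\mathcal H}=\langle p,\rho(x)\mathcal K_E(\cdot,e)\rangle_{\mathcal H}.$$
Both $p$ and $\mathcal K_E(\cdot,e)$ have norm at most one. Complexify $E$, and add trivial summands to reach dimension $2d$. If $G$ is abelian, the commuting unitary matrices $\rho(x)$ can be diagonalized simultaneously. ∎

### B.2 Proof of Lemma 2

**Step 1: Trace and rank.** Let $q$ be the law of a product of $t$ steps. The steps are symmetric, so $WW'^{-1}\sim\nu$ for independent $W,W'\sim q$. The finite matrix
$$M_{w,w'}=\sqrt{q(w)q(w')}\,f(\sigma ww'^{-1})$$
has rank at most $k$ and trace $f(\sigma)$. Put $\Sigma=\mathbb E_{w\sim\nu}\,\pi(w)vv^*\pi(w)^*$. Then
$$|f(\sigma)|^2\le k\,\mathbb E_{w\sim\nu}|f(\sigma w)|^2=k\,u^*\pi(\sigma)\Sigma\pi(\sigma)^*u. \tag{1}$$

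**Step 2: Approximate invariance.** The maps $T_lX=\pi(s_l)X\pi(s_l)^*$ are unitary for the Frobenius inner product. The operator
$$P=\tfrac12I+\tfrac1{4J}\sum_l(T_l+T_l^{-1})$$
satisfies $0\preceq P\preceq I$, and $\Sigma=P^{2t}(vv^*)$. Since $\lambda^{4t}(1-\lambda)\le1/(4t)$ on $[0,1]$,
$$\frac1{4J}\sum_l\|T_l\Sigma-\Sigma\|_F^2=\langle\Sigma,(I-P)\Sigma\rangle\le\frac{\|v\|^4}{4t}.$$
Each letter appears at most once in $\sigma$. Telescoping and Cauchy–Schwarz give
$$\|\pi(\sigma)\Sigma\pi(\sigma)^*-\Sigma\|_F\le\sum_l\|T_l\Sigma-\Sigma\|_F\le J\|v\|^2/\sqrt t.$$
Substitute this into (1), and use $u^*\Sigma u=\|f\|_\nu^2$. ∎

### B.3 Proof of Theorem 1

Let $p(x)=u^*\rho(x)v$ be given by Lemma 1. Steps 1 to 3 analyze one iteration of the loop.

**Step 1: Some candidate is good.** Cover the unit ball of $\mathbb C^{2d}$ by at most $(5/\eta)^{4d}$ balls of radius $\eta/2$. The preimage $B$ of one of them under $x\mapsto\rho(x)v$ has measure at least $(\eta/5)^{4d}$.

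Fix $b_0\in B$ and a maximizer $x_p$ of $p$. For $b\in B$,
$$\|\rho(x_pb_0^{-1}b)v-\rho(x_p)v\|=\|\rho(b)v-\rho(b_0)v\|\le\eta .$$
Thus $\mathcal S=\{x:p(x)\ge\max p-\eta\}$ contains a translate of $B$. Its measure is at least $\max\{1/K,(\eta/5)^{4d}\}\ge8\cdot2^{-J}$.

The arms $\phi(\sigma)$, $\sigma\in\mathcal C$, are uniform and pairwise independent. Indeed, $\phi(\sigma)$ is uniform given $g_1,\dots,g_J$. For $\sigma'\ne\sigma$, the element $\phi(\sigma)^{-1}\phi(\sigma')$ is a word in $g_1,\dots,g_J$ in which some $g_l$ occurs exactly once, so it is also uniform. By Chebyshev's inequality, some $\phi(\sigma)$ lies in $\mathcal S$ with probability at least $7/8$.

**Step 2: Regression under misspecification.** Every $\phi(w)$ is uniform, so $\mathbb E\|(h-p)\circ\phi\|_\nu^2\le\eta^2/d$. With probability at least $7/8$,
$$\|(h-p)\circ\phi\|_\nu^2\le8\eta^2/d. \tag{2}$$
Condition on $g_0,\dots,g_J$ satisfying (2). We have
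$$p(\phi(w))=(\rho(g_0)^*u)^*\,w(\rho(g_1),\dots,\rho(g_J))\,v .$$
Round the vectors and matrices to the nets that define $\mathcal F$. On words of length at most $2t$, this changes the value by at most $(2t+2)\zeta=\eta/\sqrt d$. Hence
$$\min_{f\in\mathcal F}\|f-h\circ\phi\|_\nu^2\le(1+\sqrt8)^2\eta^2/d\le15\eta^2/d.$$
By Lemma 3, with probability at least $7/8$ we have $\|\widehat f-h\circ\phi\|_\nu^2\le61\eta^2/d$. Together with (2), this gives
$$\|\widehat f-p\circ\phi\|_\nu^2\le114\eta^2/d.$$

**Step 3: Uniform accuracy on the candidates.** By taking a direct sum, $\widehat f-p\circ\phi$ has the form required in Lemma 2, with $k=4d$ and both vectors of squared norm at most $2$. Since $4J/\sqrt t\le\eta^2/d$,
$$\max_{\sigma\in\mathcal C}|\widehat f(\sigma)-p(\phi(\sigma))|^2\le4d\cdot115\eta^2/d\le(22\eta)^2.$$
The three events hold together with probability at least $5/8$. On them,
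$$\max h-h(\widehat x_r)\le(2\sqrt2+1+44)\eta\le48\eta.$$

**Step 4: The error probability.** All $R$ iterations fail with probability at most $2^{-R}\le\delta/2$. With probability at least $1-\delta/2$, every empirical mean in line 4 has error at most $\eta$. The output then has gap at most $50\eta=\varepsilon$.

**Step 5: Sample complexity.** Let $a=1$ if $G$ is abelian, and $a=2$ otherwise. The volume bound for separated sets gives
$$\log|\mathcal F|\le\big(8d+2(2d)^aJ\big)\log(3/\zeta).$$
Here $J=O(\min\{d\log(2/\varepsilon),\log K\})$ and $\log(3/\zeta)=O(\log(2d/\varepsilon))$. The number of pulls is therefore
$$O\Big(\frac{d^{1+a}J}{\varepsilon^2}\log\frac{2d}\varepsilon\log\frac2\delta+\frac1{\varepsilon^2}\log^2\frac2\delta\Big).\qquad∎$$

### B.4 Proof of Corollary 1

For $k=0,1,\dots$, run Algorithm 1 with parameters $(2^k,\varepsilon/2,\delta/2)$. Pull its output $\lceil32\varepsilon^{-2}\log(8(k+1)^2/\delta)\rceil$ more times, and recommend the empirically best output so far.

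With probability at least $1-\delta/2$, all these estimates have error at most $\varepsilon/4$. The first run with $2^k\ge d_{\rm eff}(\varepsilon/100)$ returns an $\varepsilon/2$-optimal arm with probability at least $1-\delta/2$. From then on, every recommendation is $\varepsilon$-optimal. Summing the costs up to that run proves the claim. ∎

## C Omitted proofs for Section 4

### C.1 Proof of Proposition 1

Put $\eta=\varepsilon/50$, and take $E$ and $p$ from Appendix B.1.

**Case 1: Known kernel.** Let $\Pi$ be the kernel of the $L_2$ projection onto $E$. It is stationary, so $\Pi(x,x)=\dim E\le2d$. Pull $n$ uniform arms and set $\widehat p=n^{-1}\sum_iy_i\Pi(\cdot,x_i)$. Each $\widehat p(x)$ has mean $p(x)$ and variance at most $4d/n$.

On $E$ we have $\|f\|_\infty^2\le2d\int f^2$. Hence $\mathbb E\|\widehat p-p\|_\infty^2\le8d^2/n$, and $O(d^2/\eta^2)$ samples give uniform error $\eta$ with probability at least $3/4$. For finite $K$, the pointwise median of $O(\log K)$ copies with $n=O(d/\eta^2)$ does the same. Maximizing the estimate gives an $\varepsilon$-optimal arm.

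**Case 2: Unknown kernel.** On an abelian group the characters are eigenfunctions of $\mathcal K$. Thus $p$ has at most $2d$ nonzero Fourier coefficients. By Cauchy–Schwarz, the coefficients of $h-p$ have $\ell_1$ norm at most $\sqrt2\,\eta$.

With $O(d^2\log K/\eta^2)$ uniform samples, all empirical Fourier coefficients have error at most $\eta/d$ with probability at least $7/8$. Discard those of modulus below $2\eta/d$. A true coefficient $b$ is then estimated with error at most $\min\{|b|,3\eta/d\}$. The uniform error is therefore at most $(6+\sqrt2)\eta$.

On $\mathbb Z_2^D$, we may first restrict to the span of $2d+3$ uniform vectors. The function $p$ factors through a quotient of dimension at most $2d$. The vectors span this quotient with probability at least $7/8$, and then the restriction preserves $\max p$. Restriction increases neither Fourier sparsity nor the Fourier $\ell_1$ norm. The preceding argument therefore applies with $K\le2^{2d+3}$, and the final gap is at most $(12+4\sqrt2)\eta<\varepsilon$. ∎

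### C.2 Proof of Theorem 2

Write $G$ additively, and put
$$m=\lfloor d/2\rfloor,\qquad\alpha=10\varepsilon/m,\qquad M_0=\min\{K,\lceil e^{m/10^4}\rceil\}.$$
For large $d$ we have $M_0\ge d^6$. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $G$, $\varepsilon$ and the algorithm.

Until the last step, consider an algorithm that makes exactly $n$ pulls. Its transcript $\tau$ includes its internal randomness and its output $\widehat x$.

**Step 1: The frequencies.** We choose a set $\Gamma$ of $M\in[M_0,M_0^2]$ characters.

- If some character $\chi_0$ has order at least $M_0$, possibly infinite, take $\Gamma=\{\chi_0^j:0\le j<M_0\}$.
- Otherwise, generate a subgroup of the dual group by adjoining characters one at a time. Each one multiplies its size by less than $M_0$. Stop when the size first reaches $M_0$, and call this subgroup $\Gamma$.

Let $\kappa=M^{-1}\sum_{\chi\in\Gamma}\chi$. For uniform $x$ and $0<s\le1$, we claim that
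$$\int|\kappa|^2=\frac1M,\qquad\mathbb P(|\kappa(x)|>s)\le\frac2{Ms},\qquad\int|\kappa|^{4/3}\le\frac8M. \tag{3}$$
The first statement is orthogonality. The third follows by integrating the second.

For the second, in the subgroup case $\kappa$ is the indicator of a set of measure $1/M$. In the other case write $\chi_0(x)=e^{2\pi iu}$ with $|u|\le1/2$. Then $|\kappa(x)|\le1/(2M|u|)$, and $u$ is uniform on the circle or on at least $M$ equally spaced points. The probability is thus at most $1/(Ms)+1/M$.

There is also a set $\mathcal N\subset G$ of at most $700M$ points such that each $x$ has some $x'\in\mathcal N$ with $\max_{\chi\in\Gamma}|\chi(x)-\chi(x')|\le0.01$. In the subgroup case, take representatives of the $M$ cosets of the annihilator of $\Gamma$. In the other case, cut the circle into $700M$ equal arcs, and take one point from each nonempty preimage under $\chi_0$.

**Step 2: The hard instances.** For $\theta=(\chi,\omega)$ with $\chi\in\Gamma$ and $|\omega|=1$, let $g_\theta(x)=\operatorname{Re}(\omega\chi(x))$. Let $\pi$ be the uniform law of $\theta$. For $z\in G$, define the probability measure
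$$d\pi_z=(1+g_\theta(z))\,d\pi.$$
Under $\pi_z$ the character is still uniform, and $\mathbb E g_\theta(x)=\frac12\operatorname{Re}\kappa(x-z)$.

For $0\le i\le m$, define an experiment $\mathbb P_i$ as follows. Draw $z$ uniformly. Given $z$, draw independently $\theta_1,\dots,\theta_i\sim\pi_z$ and $\theta_{i+1},\dots,\theta_m\sim\pi$. Run the algorithm on
$$h=\alpha\sum_{j=1}^mg_{\theta_j}.$$

The kernel $\mathcal K(x,y)=m\alpha^2\sum_j\operatorname{Re}\chi_j(x-y)$ has rank at most $2m\le d$ and diagonal $100\varepsilon^2\le1$. In the features $\sqrt m\,\alpha(\operatorname{Re}\chi_j,\operatorname{Im}\chi_j)_j$, the reward has a coefficient vector of norm one. So $\mathcal K$ is admissible.

The $\chi_j$ are distinct except with probability at most $m^2/M=o(1)$. When they are distinct, all eigenvalues are at most $m\alpha^2\le300\varepsilon^2/d$, and $h$ belongs to the class in the theorem.

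Under $\mathbb P_m$, apply Hoeffding's inequality on $\mathcal N$ with deviation $0.03$. Except with probability $1400Me^{-0.00045m}=o(1)$,
$$\sup_x\Big|\frac{h(x)}{10\varepsilon}-\frac12\operatorname{Re}\kappa(x-z)\Big|\le0.05 .$$
On this event $h(z)\ge4.5\varepsilon$, while $h(x)\le3\varepsilon$ whenever $|\kappa(x-z)|\le1/2$. Hence
$$\mathbb P_m(\widehat x\text{ is $\varepsilon$-optimal})\le\mathbb P_m(|\kappa(\widehat x-z)|>1/2)+o(1). \tag{4}$$

**Step 3: Changing one wave.** Fix $i\ge1$. Let $\mathbb Q$ be the experiment $\mathbb P_i$ with the $i$-th wave deleted from $h$. Deleting that wave from $\mathbb P_{i-1}$ gives the same experiment.

Let $\mathcal G_t$ be generated by $z$, the $\theta_j$ with $j\ne i$, the internal randomness and the first $t$ observations. The arm $x_t$ is $\mathcal G_{t-1}$-measurable. Under $\mathbb Q$, the residual
$$\xi_t=y_t-\alpha\sum_{j\ne i}g_{\theta_j}(x_t)$$
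is standard Gaussian and independent of $\mathcal G_{t-1}$. The likelihood ratio for inserting a wave $\theta$ is
$$L_t(\theta)=\prod_{r\le t}\exp\big(\alpha\xi_rg_\theta(x_r)-\alpha^2g_\theta(x_r)^2/2\big).$$
For $(x,k)\in G\times\mathbb Z$, put
$$\ell_t(x,k)=\int\omega^k\chi(x)L_t(\theta)\,d\pi(\theta).$$
Since $d\pi_z-d\pi=g_\theta(z)\,d\pi$, every event $\mathcal E$ determined by $(z,\tau)$ satisfies
$$\mathbb P_i(\mathcal E)-\mathbb P_{i-1}(\mathcal E)=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E}\operatorname{Re}\ell_n(z,1)\big]. \tag{5}$$

**Step 4: The potential.** We bound $\ell_n$ using a weight that depends only on the arms pulled.

**Step 4.1: A recursion.** Expand in a Fourier series:
$$\Phi(\varphi):=\exp(\alpha\xi\cos\varphi-\alpha^2\cos^2\varphi/2)-1=\sum_{j\in\mathbb Z}b_j(\xi)e^{ij\varphi}.$$
For standard Gaussian $\xi$, we have $\mathbb E\Phi(\varphi)=0$, so $\mathbb Eb_j(\xi)=0$. Since $\alpha\le1$, both $|\Phi|$ and $|\Phi''|$ are at most $2\alpha(1+|\xi|)^2e^{|\xi|}$. Integrating by parts twice for $j\ne0$, we get
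$$\|b_j(\xi)\|_{L_4}\le\beta_j:=\frac{C\alpha}{1+j^2},\qquad\bar\beta:=\sum_j\beta_j=O(\alpha).$$
Write $a_t=(x_t,1)$. Substituting $e^{i\varphi}=\omega\chi(x_t)$ gives, for $a\in G\times\mathbb Z$,
$$\ell_t(a)=\ell_{t-1}(a)+\sum_jb_j(\xi_t)\,\ell_{t-1}(a+ja_t),\qquad\ell_0(x,k)=\kappa(x)\mathbf 1_{k=0}. \tag{6}$$

**Step 4.2: The weights.** Put $\lambda_j=4\bar\beta\beta_j$ and $\Lambda=(1+4\bar\beta^2)^n\le e^{C\alpha^2n}$. Define
$$V_0=|\ell_0|^2,\qquad V_t(a)=V_{t-1}(a)+\sum_j\lambda_jV_{t-1}(a+ja_t),\qquad\Psi_t=\int_{G\times\mathbb Z}\frac{|\ell_t|^4}{V_t}.$$
The integral uses counting measure on $\mathbb Z$. By induction, $V_t(a)=0$ implies $\ell_t(a)=0$, and we read $0/0$ as $0$.

The function $V_t$ is determined by $x_1,\dots,x_t$, through a formula that does not involve $i$. By translation invariance and (3),
$$\int_{G\times\mathbb Z}V_n=\Lambda/M. \tag{7}$$

**Step 4.3: Growth of the potential.** Let $u\in\mathbb C$, and let $\Delta$ be a centered complex random variable with $s=\|\Delta\|_{L_4}$. Expanding the fourth power gives
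$$\mathbb E|u+\Delta|^4\le|u|^4+6|u|^2s^2+4|u|s^3+s^4\le(|u|^2+4s^2)^2 .$$
Apply this to (6), conditionally on $\mathcal G_{t-1}$. By the Minkowski and Cauchy–Schwarz inequalities,
$$s^2\le\bar\beta\sum_j\beta_j|\ell_{t-1}(a+ja_t)|^2.$$
One more use of Cauchy–Schwarz yields
$$\begin{aligned}\mathbb E_{\mathbb Q}\big[|\ell_t(a)|^4\mid\mathcal G_{t-1}\big]&\le\Big(|\ell_{t-1}(a)|^2+\sum_j\lambda_j|\ell_{t-1}(a+ja_t)|^2\Big)^2\\&\le V_t(a)\Big(\frac{|\ell_{t-1}(a)|^4}{V_{t-1}(a)}+\sum_j\lambda_j\frac{|\ell_{t-1}(a+ja_t)|^4}{V_{t-1}(a+ja_t)}\Big).\end{aligned}$$
Divide by $V_t(a)$, which is $\mathcal G_{t-1}$-measurable, and integrate over $a$. This gives $\mathbb E_{\mathbb Q}[\Psi_t\mid\mathcal G_{t-1}]\le(1+4\bar\beta^2)\Psi_{t-1}$. Since $\Psi_0=1/M$,
$$\mathbb E_{\mathbb Q}[M\Psi_n]\le\Lambda. \tag{8}$$

**Step 4.4: Evaluation at the hidden arm.** The function $\ell_n(\cdot,1)$ lies in the span of $\Gamma$, so
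$$\ell_n(z,1)=M\int\ell_n(x,1)\kappa(z-x)\,dx.$$
Factor the modulus of the integrand as
$$\big(|\ell_n|^4/V_n\big)^{1/4}\,\big(V_n|\kappa|^{4/3}\big)^{1/4}\,\big(|\kappa|^{4/3}\big)^{1/2}.$$
Hölder's inequality and (3) give
$$|\ell_n(z,1)|^4\le64\,M\Psi_n\,S(z,\tau),\qquad S(z,\tau):=M\int V_n(x,1)|\kappa(z-x)|^{4/3}dx. \tag{9}$$
By (3) and (7), $\int S(z,\tau)\,dz\le8\Lambda/M$ for every transcript $\tau$.

**Step 5: Summing over the waves.** Define
$$\mathcal E=\{S(z,\tau)\le M^{-4/5}\}\cap\{|\kappa(\widehat x-z)|\le1/2\}.$$
Under $\mathbb P_0$, the point $z$ is uniform and independent of $\tau$. Markov's inequality and (3) give
$$\mathbb P_0(\mathcal E^c)\le8\Lambda M^{-1/5}+4/M.$$
By (5), (8), (9) and Jensen's inequality, for every $i$,
$$|\mathbb P_i(\mathcal E)-\mathbb P_{i-1}(\mathcal E)|\le(64\Lambda M^{-4/5})^{1/4}\le3\Lambda M^{-1/5}.$$
Therefore
$$\mathbb P_m(\mathcal E^c)\le(8+3m)\Lambda M^{-1/5}+4/M.$$

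Take $n=\lfloor c\alpha^{-2}\log M_0\rfloor$, with $c$ small enough that $\Lambda\le M^{1/60}$. Since $M\ge d^6$, the last bound is $O(d^{-1/10})$. By (4), the success probability under $\mathbb P_m$ is $o(1)$.

Finally, suppose an $(\varepsilon,1/4)$-PAC algorithm uses at most $n/4$ pulls in expectation on every reward in the class. Truncate it after $n$ pulls, and pad it if it stops earlier. By Markov's inequality, it still succeeds with probability at least $1/2$ on the class. The class has probability $1-o(1)$ under $\mathbb P_m$, which is a contradiction for large $d$. Since $n=\Omega(d^2\min\{d,\log K\}/\varepsilon^2)$, the theorem follows. ∎

### C.3 Proof of Corollary 2

**Case 1: Polynomial decay.** Summing the tail gives $d_{\mathcal K}(\varepsilon/50)=O(\varepsilon^{-2/(\beta-1)})$. Theorem 1 and Proposition 1 give the upper bounds.

For the lower bound, take $d=\lfloor(C_k/(300\varepsilon^2))^{1/(\beta-1)}\rfloor$. Then $300\varepsilon^2/d\le C_kd^{-\beta}$, so every kernel in Theorem 2 has the required decay. The resulting bound is $\Omega(d^3/\varepsilon^2)$.

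**Case 2: Exponential decay.** Here $d_{\mathcal K}(\varepsilon/50)=O(\log(1/\varepsilon))$, and Theorem 1 gives the upper bound. Theorem 2 with a large constant $d$ gives the lower bound once $\varepsilon$ is small. ∎

## D Omitted proofs for Section 5

### D.1 Proof of Theorem 3

**Step 1: The design.** Let $r(y)=\min\{y,L+1-y\}$ and $\nu(x)\propto\prod_a1/r(x_a)$. This is a discrete product version of the density in [1]. The normalizing constant in each coordinate is at most $2\log(eL)$.

Fix an arm $x$. Let $U,U'$ be independent and uniform on $B=\prod_a\{0,\dots,r(x_a)-1\}$. Both $x+U$ and $x+U-U'$ are arms. The $a$-th coordinate of the latter takes each possible value $y$ with probability at most $1/r(x_a)\le2/r(y)$. Hence the law of $x+U-U'$ is at most $A\nu$.

**Step 2: From $L_2$ error to uniform error.** Let $f$ be a sum of at most $3d$ sinusoids $c_j\cos(\langle\omega_j,\cdot\rangle+b_j)$. Define
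$$M_{u,u'}=(h-f)(x+u-u')/|B|,\qquad u,u'\in B.$$
Then $\operatorname{tr}M=(h-f)(x)$ and $\|M\|_F^2\le A\|h-f\|_\nu^2$.

We have $h(x+u-u')=\langle\mathcal K(\cdot,x+u),h(\cdot-u')\rangle_{\mathcal H}$, and translates of $h$ have norm at most one. Split $\mathcal K(\cdot,x+u)$ into its projection on the subspace that defines $\bar d_{\mathcal K}(\eta)$ and a remainder of norm at most $\eta$. Each sinusoid contributes rank at most two. So $M=M'+M''$, where $M'$ has rank at most $7d$ and $M''$ has nuclear norm at most $\eta$.

Let $\Pi$ project onto the range of $M'$. Then $\operatorname{tr}M=\operatorname{tr}(\Pi M)+\operatorname{tr}((I-\Pi)M'')$, which gives
$$\max_{x\in\mathcal X}|h(x)-f(x)|\le\sqrt{7dA}\,\|h-f\|_\nu+\eta. \tag{10}$$

**Step 3: A sparse approximation.** By the theorems of Bochner and Carathéodory, on the finite set $\mathcal X$ we can write
$$\mathcal K(x,y)=\sum_{j=1}^q\lambda_j\psi_j(x)\psi_j(y).$$
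Each $\psi_j$ is a sine or cosine, $\lambda_j>0$ and $\sum_j\lambda_j\le2$. On $\mathcal X$ we then have $h=\sum_ja_j\psi_j$ with $\sum_ja_j^2/\lambda_j\le1$. In particular, $\|a\|_1\le\sqrt2$.

By the definition of $\bar d_{\mathcal K}$, the eigenvalues of $[\sqrt{\nu(x)\nu(y)}\mathcal K(x,y)]_{x,y}$ beyond the $d$-th sum to at most $\eta^2$. So the matrix with columns $\sqrt{\lambda_j}\psi_j\in L_2(\nu)$ is within squared Frobenius distance $\eta^2$ of rank $d$.

To control coefficients, put $\widetilde\psi_j=(\psi_j,\eta e_j)\in L_2(\nu)\oplus\mathbb R^q$, where $e_j$ is the $j$-th basis vector. The matrix with columns $\sqrt{\lambda_j}\widetilde\psi_j$ is within squared distance $3\eta^2$ of rank $d$. Lemma 4 selects at most $2d$ columns such that the projection $Q$ onto the orthogonal complement of their span satisfies
$$\sum_j\lambda_j\|Q\widetilde\psi_j\|^2\le6\eta^2,\qquad\text{and hence}\qquad\sum_j|a_j|\,\|Q\widetilde\psi_j\|\le\sqrt6\,\eta .$$

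We now use Maurey's sampling argument. The vector $\sum_ja_jQ\widetilde\psi_j$ is the mean of a random vector that is a multiple of a single $Q\widetilde\psi_j$ and has norm at most $\sqrt6\,\eta$. An average of $d$ independent copies has mean squared error at most $6\eta^2/d$. Adding a suitable combination of the selected columns gives a vector $a'$ with at most $3d$ nonzero entries such that
$$\Big\|h-\sum_ja'_j\psi_j\Big\|_\nu^2+\eta^2\|a-a'\|_2^2\le6\eta^2/d .$$
It follows that $\|a'\|_1\le\sqrt2+\sqrt{3d}\sqrt{6/d}<6$.

**Step 4: Regression.** Consider sums of $3d$ sinusoids whose amplitudes have absolute sum at most $6$. On $\mathcal X$, their frequencies may be taken in $[0,2\pi]^D$. Discretizing the parameters gives a uniform $\eta/\sqrt d$-net $\mathcal F$ inside this class, with $\log|\mathcal F|=O(dD\log(dDL/\eta))$.

Pull $\lceil d\eta^{-2}\log(2|\mathcal F|/\delta)\rceil$ arms from $\nu$, and fit least squares over $\mathcal F$. By Step 3 and Lemma 3, $\|\widehat f-h\|_\nu=O(\eta/\sqrt d)$ with probability at least $1-\delta$. By (10), the uniform error is $O(\sqrt A\,\eta)$, which is at most $\varepsilon/2$ for small $c$. Output a maximizer of $\widehat f$ on $\mathcal X$.

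**Step 5: The lower bound.** Identify $\mathcal X$ with $\mathbb Z_L^D$. Its characters are restrictions of complex exponentials. The kernels in Appendix C.2 therefore extend to stationary kernels on $\mathbb R^D$ of rank at most $d$, with the same bounds on the diagonal and on $\|h\|_{\mathcal H}$. The proof of Theorem 2 applies with $K=L^D$. ∎

### D.2 Proof of Proposition 2

We adapt the usual hidden-cap construction for ridge bandits [5]. Rescale the grid so that its corners are $\{-1,1\}^D$. For a corner $w$, let
$$\mathcal K_w(x,y)=\cos^{2D}\Big(\frac{\pi\langle w,x-y\rangle}{4D}\Big),\qquad h_w=\mathcal K_w(\cdot,w).$$
This kernel is stationary and has rank at most $2D+1$. Moreover, $\|h_w\|_{\mathcal H}=1$ and $0\le h_w\le h_w(w)=1$.

Fix an arm $x$ and draw $w$ uniformly. By Hoeffding's inequality, $\langle w,x\rangle\le D/2$ except with probability $e^{-D/8}$. In that case $h_w(x)\le\cos^{2D}(\pi/8)\le e^{-D/8}$. Hence
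$$\mathbb E_wh_w(x)^2\le\mathbb E_wh_w(x)\le2e^{-D/8}.$$

Take Gaussian noise and an algorithm with $n$ pulls. Under the zero reward, its output satisfies $h_w(\widehat x)\ge1/2$ with probability at most $4e^{-D/8}$. The Kullback–Leibler divergence between the transcript laws under $0$ and under $h_w$ is at most $ne^{-D/8}$ on average over $w$. By Pinsker's inequality, the average success probability is at most
$$4e^{-D/8}+\sqrt{ne^{-D/8}/2}.$$
Truncating as in Appendix C.2 proves the claim. ∎
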